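\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A design-free cube-root law for the dual of\\ randomly perturbed $\ell_1$-norm quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A screening rule needs a small region that contains the dual solution. For smooth losses the duality gap provides one. The dual of $\ell_1$-norm quantile regression is a linear program, and its classical error bounds depend on the conditioning of the design. We prove a bound that does not. Suppose that the $n$ responses are independent with bounded densities, and that the loss receives a suitable small random linear tilt. Then, for every design and tuning parameter, and with any prescribed confidence, all dual feasible points with gap at most $\ep$ lie within $\ell_1$ distance $O((nk\ep)^{1/3}+(n\ep)^{1/2})$ of the solution. Here $k$ bounds the number of active features. Without the tilt, we obtain a sphere of radius $O(\sqrt n\,(\ep/n)^{1/3})$ when Gaussian noise is added to any data matrix with $O(n)$ columns and norm $O(\sqrt n)$, provided that the number of active features lies between two fixed fractions of $n$. The exponent $1/3$ cannot be improved in either setting. The bounds yield closed-form screening rules that are safe with prescribed probability.
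\end{abstract}

\noindent\textbf{Keywords:} $\ell_1$-norm quantile regression, Screening rule, Dual circumscribed sphere, Error bound, Smoothed analysis.

\section{Introduction}

High-dimensional data often contain outliers and heavy-tailed errors. A standard estimator for such data is the $\ell_1$-norm quantile regression
\begin{equation}\label{eq:qr}
\min_\beta\ \sum_{i=1}^n\rho_\tau\big((y-X\beta)_i\big)+\lambda\|\beta\|_1,
\end{equation}
where $X\in\mathbb R^{n\times p}$ and $\rho_\tau$ is the pinball loss. See Li and Zhu \cite{LZ} and Belloni and Chernozhukov \cite{BC}. Large instances are solved iteratively, for example by the methods of Yi and Huang \cite{YH} and Gu et al. \cite{Gu}.

Screening rules shorten this computation by removing inactive features. El Ghaoui et al. \cite{EG} introduced safe rules, which enclose the dual solution in a known region. Tibshirani et al. \cite{Tib} proposed rules that may err and are checked afterwards. Ndiaye et al. \cite{N17,N20} and Tran et al. \cite{RYU} used spheres whose radius is of order the square root of the duality gap. These spheres require a strongly concave dual, which \eqref{eq:qr} does not have. For \eqref{eq:qr}, Shang and Kong \cite{SK} used the sphere circumscribed about the dual box, cut by two half spaces. That sphere has the fixed radius $\sqrt n/2$. Their work raises the question studied here: how small is the region occupied by the dual points with gap at most $\ep$?

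For a single linear program, Hoffman's bound \cite{Hof} gives a radius linear in $\ep$, with a constant that can be arbitrarily large. Xiong and Freund \cite{XF} related the geometry of near-optimal sets to the speed of first-order methods. Spielman and Teng \cite{ST} and Xiong \cite{Xi} used randomness of the matrix to control the identification of the optimal basis. Beier and V\"ocking \cite{BV} and Friedlander \cite{Fr} used random costs to separate the best 0/1 solution from the others. Bach et al. \cite{Ba} analyzed the simplex method with randomly perturbed bounds. These probabilistic results work at accuracies that shrink with the dimension. At a fixed relative accuracy, Aldous and Percus \cite{AP} found, by simulation and nonrigorous analysis, that changing a fraction $\delta$ of a random optimal matching or tour has relative cost of order $\delta^3$. We know of no earlier theorem of this type for arbitrary constraints.

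In this paper, we prove one. We allow a tilt $\ip{u}{y-X\beta}$ in \eqref{eq:qr}, which shifts the dual box by $u$. Random tilts are used for resampling by Parzen et al. \cite{PWY} and for selective inference by Tian and Taylor \cite{TT}. Our results are as follows.

\begin{enumerate}
\item Let the $y_i$ be independent with bounded densities. Let the $u_i$ be independent, with densities that vary by a bounded factor on unit intervals. For \emph{every} design and every $\lambda$, the near-optimal dual set has $\ell_1$ radius $O((nk\ep)^{1/3}+(n\ep)^{1/2})$ in probability, where $k$ bounds the number of active features (Theorem~\ref{thm:A}). With $k=n$, this holds for any closed convex set in place of the feature constraints. Thus moving the solution by $\delta$ per coordinate costs at least order $\delta^3$ per coordinate, whatever the constraints and the dimension.
\item For some fixed designs the tilt cannot be dropped, but noise in the design can replace it. For the original problem \eqref{eq:qr}, we obtain a sphere of radius $O(\sqrt n(\ep/n)^{1/3})$ in probability (Theorem~\ref{thm:B}). This requires $(X,y)$ to be a Gaussian perturbation of a matrix of norm $O(\sqrt n)$, with $p=O(n)$ and with between $\gamma n$ and $(1-\gamma)n$ active features.
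\item The exponent is optimal in both settings. The lower bound assumes Gaussian errors and $C\le\ep\le n$. In the tilted setting it applies to every design with a stable signed support and a well-interior dual point (Theorem~\ref{thm:L}). For sub-Gaussian designs and strong signals, the upper and lower bounds agree up to a factor of order $\sqrt{\log(en/s)}$, where $s$ is the sparsity.
\end{enumerate}

The mechanism is the following. Noise in $y$ makes the near-optimal set narrow in random directions. Noise in $u$ places randomly chosen faces of the box close to the solution. A narrow set cannot avoid many random faces unless it is small. The difficulty is that the set depends on these faces. We overcome it by enclosing the set in a constant multiple of an identically distributed copy that does not depend on half of the faces.

Section 2 introduces the models and basic lemmas. Section 3 estimates the dual solution and derives the screening rules. Section 4 proves the lower bounds, and Section 5 concludes.

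\section{Preliminaries}

Fix $\tau\in(0,1)$. Put $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$, $\bar\tau=\min\{\tau,1-\tau\}$ and $Q=[\tau-1,\tau]^n$. We write $X_j$ for the $j$th column of $X$, $X_S$ for the columns in $S$, and $X_{I,S}$ for the rows $I$ of $X_S$. The spectral norm is $\|\cdot\|$. For $\lambda\ge0$, the tilted problem is
\begin{equation}\label{eq:P}
\min_\beta\ \sum_{i=1}^n\rho_\tau\big((y-X\beta)_i\big)+\ip{u}{y-X\beta}+\lambda\|\beta\|_1 .
\end{equation}
Its dual is
\begin{equation}\label{eq:D}
V(y,u)=\max\{\ip y\theta:\ \theta\in\cC,\ \theta-u\in Q\},
\end{equation}
with $\cC=\{\theta:\|X^T\theta\|_\infty\le\lambda\}$. We call this the \emph{regression case}, and we also allow any other closed convex set $\cC$. The triple $(\cC,u,y)$ is an \emph{instance}.

\begin{Definition}
A pair $(\theta,r)$ is a \emph{KKT pair} if $\theta-u$ maximizes $\ip r\cdot$ on $Q$ and $\theta$ maximizes $\ip{y-r}\cdot$ on $\cC$.
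\end{Definition}

In the regression case, linear programming duality shows that the KKT pairs are the pairs $(\theta^*,y-X\beta^*)$, where $\beta^*$ solves \eqref{eq:P} and $\theta^*$ solves \eqref{eq:D}. They satisfy $X^T\theta^*\in\lambda\,\partial\|\beta^*\|_1$. This gives the usual screening test
\begin{equation}\label{eq:test}
|X_j^T\theta^*|<\lambda\quad\Longrightarrow\quad\beta_j^*=0 .
\end{equation}

\begin{Definition}
In \emph{Model A}, the set $\cC$ is fixed and arbitrary, and $y_1,\dots,y_n,u_1,\dots,u_n$ are independent. Each $y_i$ has a density bounded by $f$. Each $u_i$ has a density $\pi_i$ with $\pi_i(a)\le\kappa\,\pi_i(b)$ whenever $|a-b|\le1$.

\emph{Model B} is the regression case with $u=0$ and $(X,y)=\bar D+G$. Here $G$ has independent $N(0,1)$ entries, $\bar D$ is fixed, $\|\bar D\|\le K\sqrt n$ and $p\le Kn$. In this model we put $f=(2\pi)^{-1/2}$.
\end{Definition}

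\begin{Remark}
Model A assumes neither a linear model nor any moment of $y$, and its tilt can be small. For $h\le1$, mix the centered Laplace laws of scales $h$ and $1$ with weights $1-h^2$ and $h^2$. The variance is at most $4h^2$. The density lies between $h^2e^{-|t|}/2$ and $e^{-|t|}/(2h)$, so $\kappa\le e/h^3$. In the regression case, \eqref{eq:D} is feasible whenever $\lambda\ge\|X^Tu\|_\infty$. In Model B, a small noise level corresponds, after rescaling, to a large $K$.
\end{Remark}

\begin{Lemma}\label{lem:basic}
In both models, the following hold almost surely when \eqref{eq:D} is feasible.

(i) Problem \eqref{eq:D} has a unique solution $\theta^*$ and a unique KKT pair $(\theta^*,r)$. The set $Z=\{i:\tau-1<\theta_i^*-u_i<\tau\}$ equals $\{i:r_i=0\}$. We write $\hat s=|Z|$.

(ii) In the regression case, if a solution $\beta^*$ is supported in $S$, then $X_{Z,S}$ has rank $\hat s$. In particular, $\hat s$ is at most the number of active features.

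(iii) In Model B, if $\hat s<n$, then $\beta^*$ is unique, its support is $T=\{j:|X_j^T\theta^*|=\lambda\}$, and $X_{Z,T}$ is square and invertible.
\end{Lemma}

\begin{proof}
A support function is differentiable at almost every point of its domain. Hence $\ip y\cdot$ almost surely has at most one maximizer on a closed convex set that is independent of $y$. So $\theta^*$ is unique. Every KKT multiplier $r$ vanishes on $Z$. Since $y$ has a density given $X$, almost surely
\begin{equation}\label{eq:rank}
y_I\in\operatorname{range}X_{I,S}\ \Longrightarrow\ \operatorname{rank}X_{I,S}=|I|\qquad\text{for all }I,S .
\end{equation}
This proves (ii).

Consider Model A. The function $V(y,\cdot)$ is concave. A vector $r$ is a supergradient of it at $u$ if and only if
\[
\ip y\theta\le\ip y{\theta^*}+\ip r{\theta-w-u}\qquad\text{for all }\theta\in\cC,\ w\in Q .
\]
This is equivalent to $(\theta^*,r)$ being a KKT pair: take $\theta=\theta^*$ and $w=\theta^*-u$ in turn, and add the two resulting inequalities for the converse. So $r$ exists and is unique for almost every feasible $u$. If $r_i=0$, then $\theta^*$ also solves the problem without the $i$th box constraint. That solution is almost surely unique and does not depend on $u_i$. Hence $\theta_i^*-u_i\notin\{\tau-1,\tau\}$ almost surely, and (i) follows.

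Consider Model B. If $\hat s=n$, then $r=0$ and (i) holds. Otherwise,
\[
X_{Z^c,T}^T\theta^*_{Z^c}\in\lambda\varsigma+\operatorname{range}X_{Z,T}^T
\]
for a sign vector $\varsigma$. For each of the finitely many choices of $(Z,T,\varsigma,\theta^*_{Z^c})$, the left side has a density given $X_{Z,T}$. Hence $\operatorname{rank}X_{Z,T}=|T|$ almost surely. Let $I\supseteq Z$ be the set of zero residuals of a solution $\beta^*$. By \eqref{eq:rank}, $|I|\le|\operatorname{supp}\beta^*|\le|T|\le|Z|$. All these numbers are therefore equal, and $\beta_T^*=X_{Z,T}^{-1}y_Z$. This proves (i) and (iii).
\end{proof}

\begin{Definition}
Let $\cF$ be the set of $v$ such that $\theta^*+v$ is feasible in \eqref{eq:D}. Put
\[
\cF_\ep=\{v\in\cF:-\ip yv\le\ep\},\qquad R_1(\ep)=\max_{v\in\cF_\ep}\|v\|_1,\qquad R_2(\ep)=\max_{v\in\cF_\ep}\|v\|_2 .
\]
The \emph{position} of coordinate $i$ is $x_i=\theta_i^*-u_i-\tau+1\in[0,1]$. If \eqref{eq:D} is infeasible, we set $\cF=\{0\}$, $Z=\emptyset$ and $r=0$.
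\end{Definition}

The smallest sphere circumscribed about the $\ep$-optimal dual points has radius between $R_2(\ep)/2$ and $R_2(\ep)$. Every $v\in\cF$ satisfies $-x_i\le v_i\le1-x_i$. The KKT conditions give
\begin{equation}\label{eq:gap}
-\ip yv=\sum_i|r_i||v_i|-\ip{y-r}v\ \ge\ \sum_i|r_i||v_i| .
\end{equation}
In the regression case, the term $-\ip{y-r}v$ equals $\sum_j|\beta_j^*||X_j^Tv|$.

The next lemma controls the coordinates outside $Z$. Its proof is the usual isolation argument, as in \cite{BV}.

\begin{Lemma}\label{lem:res}
In both models, $\Pb(0<|r_i|\le a)\le2fa$ for all $a>0$. Moreover,
\[
\Pb\big(\|v_{Z^c}\|_1\ge m\text{ for some }v\in\cF_\ep\big)\le 8fn\ep/m^2 .
\]
\end{Lemma}

\begin{proof}
Fix everything except $y_i$. If $r_i>0$ and we increase $y_i$ by $t>0$, then $(\theta^*,r+te_i)$ is a KKT pair of the new instance. So the values of $y_i$ at which $r$ is unique and $0<r_i\le a$ lie in an interval of length $a$. Negative $r_i$ is treated in the same way.

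By \eqref{eq:gap}, $\|v_{Z^c}\|_1\le\#\{i:0<|r_i|\le a\}+\ep/a$. Take $a=2\ep/m$ and apply Markov's inequality.
\end{proof}

\begin{Lemma}\label{lem:width}
Let $g$ be a bounded random vector with independent symmetric coordinates, independent of the instance. In both models,
\[
\E\max_{v\in\cF}\ip{y+g}v\le\frac f2\,\E\|g\|_2^2 .
\]
\end{Lemma}

\begin{proof}
Condition on a feasible $(\cC,u)$. The maximum equals $V(y+g,u)-V(y,u)-\ip g{\theta^*}$, and the last term has mean zero. Add the coordinates of $g$ to $y$ one at a time. As a function of one coordinate of $y$, $V$ is a convex function $\varphi$ whose slopes lie in an interval of length one. Its second difference is
\[
\varphi(t+a)+\varphi(t-a)-2\varphi(t)=\int(|a|-|t-w|)_+\,d\varphi'(w).
\]
This is nonnegative, and its integral over $t$ is at most $a^2$. By symmetry of $g_i$, step $i$ therefore contributes at most $f\,\E g_i^2/2$ in expectation.
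\end{proof}

We also need the contraction principle of Ledoux and Talagrand \cite{LT}, in a form with an offset.

\begin{Lemma}\label{lem:con}
Let $A,a_1,\dots,a_n$ be bounded functions on a set, let $\phi$ be $1$-Lipschitz, and let $\sigma_i$ be independent uniform signs. Then
\[
\E\sup_v\Big\{A(v)+\sum_i\sigma_i\phi(a_i(v))\Big\}\le\E\sup_v\Big\{A(v)+\sum_i\sigma_ia_i(v)\Big\}.
\]
\end{Lemma}

\begin{proof}
Treat one index at a time, absorbing the other terms into $A$. Twice the left side is then $\sup_{v,w}\{A(v)+A(w)+\phi(a(v))-\phi(a(w))\}$. Bound the last difference by $|a(v)-a(w)|$, and remove the absolute value by symmetry in $v$ and $w$.
\end{proof}

\section{Cube-root estimate of the dual solution and the screening rule}

It remains to control the coordinates in $Z$, on which the first sum in \eqref{eq:gap} puts no cost. We do so by resampling their positions. Primes will denote the objects belonging to a second instance.

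\begin{Definition}\label{def:scheme}
A \emph{$(k,\kappa)$-resampling scheme} consists of a $\sigma$-field $\cG$, possibly on an enlarged probability space, and a $\cG$-measurable set $N\subseteq Z$ with $|N|\le k$. Given $\cG$, the following must hold.

(R1) The positions $x_i$, $i\in N$, are independent. Each has a density on $(0,1)$ whose supremum is at most $\kappa$ times its infimum.

(R2) The instance is a function of $x_N$, and the positions outside $N$ are constant.

(R3) For each $x$ and each $v\in\cF$ there is a number $\omega(v)$ with this property. For the instance with any other positions $x'$, the vector $v'=v+\omega(v)(x'-x)$ satisfies ${\theta^*}'+v'\in\cC'$ and $\ip{y'}{v'}=\ip yv$.
\end{Definition}

In Model A we will have $\omega=0$, and the reader may keep this case in mind.

\begin{Lemma}\label{lem:core}
In either model, suppose that a $(k,\kappa)$-resampling scheme exists. Let $\mathcal E$ be the event that some $v\in\cF_\ep$ has $\|v_N\|_1\ge m$ and $|\omega(v)|\le m/(16k)$. Then
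\[
\Pb(\mathcal E)\le 2^{16}\kappa^2fnk\,\ep/m^3 .
\]
\end{Lemma}

\begin{proof}
We may assume $m\le k$, since otherwise $\mathcal E$ is empty. Put
\[
\delta=\frac m{16k},\qquad q=\frac\delta\kappa,\qquad t=\frac{8\ep}{qm}.
\]

\emph{Step 1: a copy of the instance.} For $i\in N$, let $F_i$ be the distribution function of $x_i$ given $\cG$, and let $U_i=F_i(x_i)$. Given $\cG$, the $U_i$ are independent and uniform. Choose a uniformly random subset $B$ of $N$, independently of $U$. For $i\in B$, let $U_i'$ be a new independent uniform variable on $[\frac14,\frac34]$. For $i\in N\setminus B$, let
\[
U_i'=U_i/2\ \text{ if }U_i<\tfrac12,\qquad U_i'=(1+U_i)/2\ \text{ otherwise}.
\]
Then the $U_i'$ are again independent and uniform on $(0,1)$. By (R2), the instance with positions $x_i'=F_i^{-1}(U_i')$ has the same law as the original one. The set $B$ is determined by $U'$. Given $(\cG,U')$, the variables $U_i$, $i\in B$, are still independent and uniform.

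\emph{Step 2: an inclusion.} In all cases $U_i\le4U_i'$ and $1-U_i\le4(1-U_i')$. By (R1),
\[
x_i\le4\kappa x_i',\qquad 1-x_i\le4\kappa(1-x_i'),
\]
and so $|x_i'-x_i|\le4\kappa\min\{x_i',1-x_i'\}$. Let $v\in\cF$ with $|\omega(v)|\le\delta\le1$. It follows that $-8\kappa x_i'\le v_i'\le8\kappa(1-x_i')$ for $i\in N$. The same bounds hold outside $N$, where nothing changes. By (R3) and convexity of $\cC'$,
\begin{equation}\label{eq:incl}
v'\in8\kappa\cF',\qquad\|v'-v\|_\infty\le\delta .
\end{equation}

\emph{Step 3: the nearby faces.} For $i\in B$, let $\eta_i=1$ if $U_i\ge1-q$, let $\eta_i=-1$ if $U_i\le q$, and let $\eta_i=0$ otherwise. Put $\phi(a)=(a-2\delta)_+$ and
\[
Y=\max_{w\in8\kappa\cF'}\Big\{\sum_{i\in B}\big[q\,\phi(|w_i|)-\phi(\eta_iw_i)\big]+\frac{\ip{y'}w}t\Big\}.
\]
Taking $w=0$ shows that $Y\ge0$.

Fix a value of $(\cG,U)$ in $\mathcal E$, and fix a witness $v$. With conditional probability at least $1/2$, we have $\|v_B\|_1\ge m/2$. The densities in (R1) are at least $1/\kappa$. Hence $\eta_i=1$ implies $1-x_i\le\delta$, and $\eta_i=-1$ implies $x_i\le\delta$. Feasibility of $v$ gives $\eta_iv_i\le\delta$, so $\phi(\eta_iv_i')=0$. Taking $w=v'$, as \eqref{eq:incl} allows, we get
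\[
Y\ge q\Big(\frac m2-3\delta k\Big)-\frac\ep t\ge\frac{qm}8 .
\]
By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pb(\mathcal E)\le2\,\Pb(Y\ge qm/8)\le\frac{16\,\E Y}{qm}.
\end{equation}

\emph{Step 4: the mean of $Y$.} Condition on $(\cG,U')$, which fixes $\cF'$, $y'$ and $B$. The $\eta_i$ are independent and symmetric, and $\E\phi(\eta_iw_i)=q\,\phi(|w_i|)$. Symmetrization and Lemma~\ref{lem:con} give
\[
\E Y\le2\,\E\max_{w\in8\kappa\cF'}\Big\{\sum_{i\in B}\sigma_i\phi(\eta_iw_i)+\frac{\ip{y'}w}{2t}\Big\}
\le\frac{8\kappa}t\,\E\max_{w\in\cF'}\Big\{\ip{y'}w+2t\sum_{i\in B}\eta_iw_i\Big\}.
\]
Extend $\eta$ to all $n$ coordinates by independent copies. By Jensen's inequality, the right side can only increase. The extended vector is independent of the primed instance, and $\E\|2t\eta\|_2^2=8t^2qn$. Lemma~\ref{lem:width} now gives $\E Y\le32\kappa fnqt$. Inserting this in \eqref{eq:markov} proves the claim.
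\end{proof}

\begin{Theorem}\label{thm:A}
In Model A, for every closed convex set $\cC$, all $\ep,m>0$ and every $k\ge1$,
\[
\Pb\big(R_1(\ep)\ge m,\ \hat s\le k\big)\le\frac{2^{19}\kappa^2fnk\,\ep}{m^3}+\frac{32fn\,\ep}{m^2}.
\]
In particular, $\Pb(R_1(\ep)\ge\delta n)\le2^{20}\kappa^2f\,(\ep/n)/\delta^3$ for $0<\delta\le1$.
\end{Theorem}

\begin{proof}
For a fixed index set $I$, consider \eqref{eq:D} without the box constraints in $I$. Let $\theta^I$ be its solution, when this exists and is unique. It is a function of $(y,u_{I^c})$. By convexity, deleting slack constraints preserves a unique solution. So, up to a null set, $Z=I$ holds exactly when both of the following do:

(a) $\theta^I$ is defined, and $\theta^I_i-u_i\in\{\tau-1,\tau\}$ for all $i\notin I$;

(b) $\theta^I_i-u_i\in(\tau-1,\tau)$ for all $i\in I$.

In that case $\theta^*=\theta^I$. Condition (a) does not involve $u_I$, and (b) restricts each $u_i$, $i\in I$, to a unit interval. Hence, given $(Z,y,u_{Z^c})$, the positions in $Z$ satisfy (R1). They determine $u_Z$, and changing them leaves $\cC$, $y$ and $\theta^*$ unchanged. So (R2) and (R3) hold with $\omega=0$.

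Take $N=Z$ when $\hat s\le k$. Otherwise take $N=\emptyset$ and condition on the whole instance. If $\|v\|_1\ge m$, then $\|v_Z\|_1\ge m/2$ or $\|v_{Z^c}\|_1\ge m/2$. Lemmas~\ref{lem:core} and~\ref{lem:res} bound these two events. The last claim is the case $k=n$.
\end{proof}

\begin{Remark}
The theorem is false for $u=0$. Let $\lambda=0$, let $y$ be standard Gaussian, and let the columns of $X$ span the orthogonal complement of $(1,\dots,1)^T$. The dual feasible set is then a diagonal of $Q$, along which the objective varies by $|\sum_iy_i|$. Hence $R_1(2\sqrt n)=n$ with probability at least $0.95$. The bound of Theorem~\ref{thm:A} for this event would be $O(n^{-1/2})$.
\end{Remark}

We now return to the untilted problem \eqref{eq:qr}. Here the positions can be resampled by a small change of the data.

\begin{Theorem}\label{thm:B}
Let $K\ge1$ and $\gamma,\alpha\in(0,\frac12)$. There are $C_*$ and $n_0$, depending only on $K,\gamma,\alpha,\tau$, with the following property. In Model B, for all $n\ge n_0$, $\lambda\ge0$ and $\ep>0$,
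\[
\Pb\Big(\gamma n\le\hat s\le(1-\gamma)n,\ \ R_2(\ep)>C_*\sqrt n\,(\ep/n)^{1/3}\Big)\le\alpha .
\]
\end{Theorem}

\begin{proof}
Since $R_2\le\sqrt n$, we may assume $\ep\le n$. We work on the event $\gamma n\le\hat s\le(1-\gamma)n$. Constants depend only on $K,\gamma,\alpha,\tau$. Write $D=(X,y)$. With probability $1-o(1)$, both $\|G\|$ and $\|D\|$ are at most $C\sqrt n$.

\emph{Step 1: moving the positions.} Let $\psi$ equal $\theta^*$ on $Z^c$ and zero on $Z$. It takes finitely many values, and $\|\psi\|_2^2\ge\bar\tau^2\gamma n$. Fix $(Z,\psi)$. For $\Delta$ supported in $Z$, put
\[
M_\Delta=I-\psi\Delta^T/\|\psi\|_2^2 .
\]
Since $\Delta^T\psi=0$, we have $\det M_\Delta=1$ and $M_\Delta M_{\Delta'}=M_{\Delta+\Delta'}$. Replace $D$ by $M_\Delta D$, and replace each dual vector $\theta$ by
\[
M_\Delta^{-T}\theta=\theta+\Delta\,\ip\psi\theta/\|\psi\|_2^2 .
\]
This preserves $X^T\theta$ and $\ip y\theta$. It preserves the rows $D_Z$ of $D$ indexed by $Z$. It also preserves the residual of $\beta^*$, because $r_Z=0$ gives $M_\Delta r=r$. Finally, it sends $\theta^*$ to $\theta^*+\Delta$.

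Suppose that $(x+\Delta)_Z\in(0,1)^Z$. Then $(\theta^*+\Delta,r)$ is a KKT pair for the new data. It is strictly complementary and has the same invertible block $X_{Z,T}$, so it is unique. Thus (R3) holds with $\omega(v)=\ip\psi v/\|\psi\|_2^2$, and
\begin{equation}\label{eq:omega}
|\omega(v)|\le\|v_{Z^c}\|_1/(\bar\tau^2\gamma n).
\end{equation}

Let $D_0$ be the data obtained by moving all positions in $Z$ to $1/2$. The pair $(D_0,x_Z)$ parametrizes the data of type $(Z,\psi)$ that satisfy Lemma~\ref{lem:basic}, and $x_Z$ ranges over the whole open cube. The maps $M_\Delta$ preserve Lebesgue measure and translate $x_Z$. In these coordinates, Lebesgue measure is therefore the product of a measure in $D_0$ and $dx_Z$. Hence, given $(Z,\psi,D_0)$, the density of $x_Z$ is proportional to $e^{-\Phi}$, where $\Phi=\frac12\|D-\bar D\|_F^2$. The function $\Phi$ is quadratic in $x_Z$, with
\[
\nabla\Phi(x_Z)=-\frac{D_ZG^T\psi}{\|\psi\|_2^2},\qquad H:=\nabla^2\Phi=\frac{D_ZD_Z^T}{\|\psi\|_2^2}.
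\]

\emph{Step 2: making the positions independent.} We use an auxiliary Gaussian field, as in Bauerschmidt and Bodineau \cite{BB}. Put $a=1+\|H\|$ and $W=aI-H$. Given $D$, draw $\zeta\sim N(Wx_Z,W)$, and put $h=\zeta-\nabla\Phi(0)$. In the joint density of $(x_Z,\zeta)$, the quadratic terms in $x_Z$ add up to $-a\|x_Z\|_2^2/2$. So, given $(Z,\psi,D_0,\zeta)$, the positions in $Z$ are independent, with densities proportional to
\begin{equation}\label{eq:site}
\exp(h_ix_i-ax_i^2/2),\qquad 0<x_i<1 .
\end{equation}
We have $h=ax_Z-\nabla\Phi(x_Z)+(\zeta-Wx_Z)$. Hence, outside an event of probability $o(1)$,
\begin{equation}\label{eq:field}
a\le C_1,\qquad\|h\|_2\le C_1\sqrt n .
\end{equation}
Let $\gamma_1>0$ be the constant chosen in Step 3, and put $E=\{i\in Z:|h_i|>C_1/\sqrt{\gamma_1}\}$. Under \eqref{eq:field}, $|E|\le\gamma_1n$. Condition also on $x_E$, and take $N=Z\setminus E$. If \eqref{eq:field} or the condition on $\hat s$ fails, take $N=\emptyset$ and condition on the whole instance. This is an $(n,\kappa)$-resampling scheme with $\kappa=\exp(C_1+C_1/\sqrt{\gamma_1})$.

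Let $m=C_2n^{2/3}\ep^{1/3}$. Apply Lemma~\ref{lem:res} with threshold $\bar\tau^2\gamma m/16$, then \eqref{eq:omega}, and then Lemma~\ref{lem:core}. For large $C_2$ we obtain, outside an event of probability $\alpha/3+o(1)$,
\begin{equation}\label{eq:offE}
\|v_{E^c}\|_1\le2m\qquad\text{for all }v\in\cF_\ep .
\end{equation}

\emph{Step 3: sparse vectors.} We claim that, for small $\gamma_1$ and with probability $1-o(1)$,
\begin{equation}\label{eq:sparse}
\|X_S^Tw\|_1\ge cn\|w\|_2\qquad\text{whenever }|S|\ge\gamma n/2\text{ and }|\operatorname{supp}w|\le2\gamma_1n .
\end{equation}
For a fixed unit vector $w$, the $X_j^Tw$ are independent Gaussian variables of variance one. The probability that at least $\gamma n/4$ of them lie in $[-c_0,c_0]$ is at most $2^{Kn}c_0^{\gamma n/4}$. This is below $e^{-2n}$ for small $c_0$. Otherwise $\|X_S^Tw\|_1\ge c_0\gamma n/4$ for all admissible $S$. These functions of $w$ are $Cn$-Lipschitz when $\|X\|\le C\sqrt n$. For fixed $c_1>0$, the sparse unit vectors have a $c_1$-net of size at most $(C/(c_1\gamma_1))^{2\gamma_1n}$, which is below $e^n$ for small $\gamma_1$. A union bound proves \eqref{eq:sparse}.

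\emph{Step 4: removing $E$.} If $\beta_j^*>0$, then $\beta^*+te_j$ is optimal for the response $y+tX_j$, for every $t>0$. Arguing as in Lemma~\ref{lem:res} along lines parallel to $X_j$, we get
\[
\Pb(\hat s<n,\ 0<|\beta_j^*|\le b)\le b\,\E\|X_j\|_2\le b(K+1)\sqrt n .
\]
Take $b=c/\sqrt n$ with small $c$, and let $S=\{j:|\beta_j^*|>b\}$. By Markov's inequality, $|S|\ge\gamma n/2$ outside an event of probability $\alpha/3$. By \eqref{eq:gap} and the sentence after it, $\|X_S^Tv\|_1\le\ep/b$ for $v\in\cF_\ep$.

Let $w$ be the restriction of $v$ to $E$ and to the $\lfloor\gamma_1n\rfloor$ remaining coordinates of largest modulus. By \eqref{eq:offE}, $\|v-w\|_2\le2m/\sqrt{\gamma_1n}$. By \eqref{eq:sparse},
\[
cn\|w\|_2\le\ep/b+Cn\|v-w\|_2 .
\]
Hence $\|v\|_2\le C(m+\ep)/\sqrt n\le C_*n^{1/6}\ep^{1/3}$.
\end{proof}

Combining these estimates with \eqref{eq:test} gives the screening rules.

\begin{Theorem}\label{thm:rule}
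Fix $\ep>0$ and $\alpha\in(0,\frac12)$. In the regression case, let $\theta$ be any dual feasible point whose duality gap with some $\beta$ is at most $\ep$. Discard feature $j$ if
\[
|X_j^T\theta|+\Delta_j<\lambda ,
\]
where $\Delta_j$ is defined as follows.

(i) In Model A, fix $k$ and put
\[
\Delta_j=\|X_j\|_\infty\max\big\{(2^{20}\kappa^2fnk\ep/\alpha)^{1/3},\ (64fn\ep/\alpha)^{1/2}\big\}.
\]

(ii) In Model B with $n\ge n_0$, put $\Delta_j=C_*n^{1/6}\ep^{1/3}\|X_j\|_2$.

Outside an event of probability at most $\alpha$, the following holds whenever $\hat s\le k$ in case (i), or $\gamma n\le\hat s\le(1-\gamma)n$ in case (ii). Every discarded feature is inactive, and every feature with $|X_j^T\theta^*|<\lambda-2\Delta_j$ is discarded.
\end{Theorem}

\begin{proof}
By weak duality, $\theta-\theta^*\in\cF_\ep$. Theorem~\ref{thm:A} or Theorem~\ref{thm:B},together with H\"older's inequality, gives $|X_j^T(\theta-\theta^*)|\le\Delta_j$ for all $j$ at once. Now apply \eqref{eq:test} and the triangle inequality.
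\end{proof}

\begin{Remark}
The exceptional event does not depend on $\theta$, so any solver may supply this point. In case (i), the choice $k=\min\{n,p\}$ is always valid, and the error probability does not grow with $p$. If $|X_{ij}|\le1$, all features with $|X_j^T\theta^*|\le\lambda/2$ are discarded once
\[
\ep\le\frac{c\,\alpha\lambda^3}{\kappa^2fn\,(k+\lambda)},
\]
where $c$ is an absolute constant. For $k\le\lambda$ this has order $\lambda^2/n$, the accuracy that the gap safe sphere needs for the Lasso. Our rules are safe in probability, not on every input. An error is detected by checking the KKT conditions after the reduced problem has been solved.
\end{Remark}

\section{Optimality of the cube root}

In this section we consider the regression case with $y=X\beta^0+\xi$, where $\xi$ is standard Gaussian and independent of $(X,u)$. Let $S\supseteq\operatorname{supp}\beta^0$ be a fixed set of size $s$, with $1\le s\le n/2$. Put
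\[
m_\ep=\max\{(ns\ep)^{1/3},(n\ep)^{1/2}\},\qquad
\varrho_\ep=\sqrt{n\ep/m_\ep}=\min\{(n\ep)^{1/3}s^{-1/6},(n\ep)^{1/4}\}.
\]
The cube roots apply when $\ep\le s^2/n$, that is, when $m_\ep\le s$. Note that $\varrho_\ep=\min\{m_\ep/\sqrt s,\sqrt{m_\ep}\}$. In Model A we now allow a random $X$ independent of $(u,\xi)$, and we use the earlier results conditionally on $X$. A bound is called \emph{typical} if a suitable choice of constants makes its failure probability at most $10^{-3}$.

\begin{Theorem}\label{thm:L}
In Model A, suppose that there is a fixed $\nu\in\mathbb R^S$ such that, with probability at least $0.99$:

(a) some solution $\beta^*$ is supported in $S$, and $X_S^T\theta^*=\nu$;

(b) $X_S^T(u+w)=\nu$ for some $w$ with $\|w\|_\infty\le\bar\tau/2$.

Then, for each $\ep\in[C,n]$, with probability at least $0.9$ there is $v\in\cF_\ep$ with
\[
X_S^Tv=0,\qquad\|v\|_2\ge c\,\varrho_\ep .
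\]
The constants depend only on $\kappa$ and $\tau$. The same conclusion holds in Model B with $\bar D=0$, $\lambda=0$ and $p=s=\lfloor n/2\rfloor$, with constants depending only on $\tau$.
\end{Theorem}

\begin{proof}
In the Model B example, (a) and (b) hold with $\beta^0=0$, $\nu=0$ and $w=0$. We treat both cases together and write $m=m_\ep$.

\emph{Step 1: typically $cn\le\ip\xi{\theta^*-u}\le n$ under (a) and (b).} The upper bound follows from $\|\xi\|_1\le n$. By (a), $\ip\xi\theta$ and $\ip r\theta$ differ by a constant on $\{\theta\in u+Q:X_S^T\theta=\nu\}$. So $\theta^*$ maximizes $\ip\xi\cdot$ on this set. By (b), the set contains $u+w+\bar\tau z/2$ whenever $X_S^Tz=0$ and $\|z\|_\infty\le1$. Maximizing over $z$ and using duality, we get
\[
\ip\xi{\theta^*-u}\ge\ip\xi w+\frac{\bar\tau}2\min_b\|\xi-X_Sb\|_1 .
\]
We may choose $w$ as a function of $(X,u)$, so typically $|\ip\xi w|\le C\sqrt n$.

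The minimum is attained by a fit that interpolates $\xi$ on a row basis of $X_S$. For each of the at most $2^n$ bases, the other $d\ge n/2$ residuals have a joint density bounded by one. The $\ell_1$ ball of radius $cn$ in $\mathbb R^d$ has volume at most $(4ec)^d$. For small $c$, the minimum therefore exceeds $cn$ with probability at least $1-e^{-n}$.

\emph{Step 2: a second solution.} Put $t^2=\ep/(3n)$ and $\xi'=\sqrt{1-t^2}\,\xi+tg$, where $g$ is an independent standard Gaussian vector. The instances with errors $\xi$ and $\xi'$ are exchangeable and have the same feasible set. Assume that both satisfy (a) and (b). Then $v={\theta^*}'-\theta^*$ lies in $\cF$, and $X_S^Tv=0$. The gaps $\Gamma=-\ip yv=-\ip\xi v$ and $\Gamma'=\ip{y'}v=\ip{\xi'}v$ are nonnegative, and
\[
\Gamma+\Gamma'=\ip{\xi-\xi'}{\theta^*-u}+\ip{\xi'-\xi}{{\theta^*}'-u}.
\]
The first term equals $(1-\sqrt{1-t^2})\ip\xi{\theta^*-u}-t\ip g{\theta^*-u}$. Typically $|\ip g{\theta^*-u}|\le C\sqrt n$. So the first term lies between $c\ep-C\sqrt\ep$ and $\ep/3+C\sqrt\ep$, and so does the second, by exchangeability. When $\ep$ exceeds a large constant, this gives $c\ep\le\Gamma+\Gamma'\le\ep$. Hence $v\in\cF_\ep$, and
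\begin{equation}\label{eq:corr}
\ip gv=\big(\Gamma'+\sqrt{1-t^2}\,\Gamma\big)/t\ge c\sqrt{n\ep}.
\end{equation}

\emph{Step 3: few coordinates leave their faces.} Put $a=m/n$ and $b=\min\{1,m/s\}$, so that $\ep/(ab)\le m$. Let $d_i'=\min\{x_i',1-x_i'\}$. Typically,
\begin{equation}\label{eq:edge}
\sum_{i\in Z'}\log_+(b/d_i')\le Cm .
\end{equation}
Indeed, a position whose density is at most $\kappa_i$ contributes at most $2\kappa_ib$ in expectation. In Model A, the conditional densities are at most $\kappa$, and $|Z'|\le s$ by (a). In Model B, \eqref{eq:site} allows $\kappa_i=e^{C_1}(1+|h_i|)$, and \eqref{eq:field} gives $\sum_i\kappa_i\le Cs$.

Let $J=\{i\notin Z:v_i\ne0\}$. For $i\in J$, either $|v_i|=1$, or $i\in Z'$ and $|v_i|\ge d_i'$. By \eqref{eq:gap} and \eqref{eq:edge},
\begin{equation}\label{eq:code}
\sum_{i\in J}\log_+\frac{|r_i|}a\le\sum_{i\in J}\Big(\frac{|r_i||v_i|}{ab}+\log_+\frac b{|v_i|}\Big)\le Cm .
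\end{equation}

\emph{Step 4: a weighted union bound.} Condition on the first instance. For $I\subseteq Z^c$, let $\Pi_I$ be the orthogonal projection onto
\[
\{z:\operatorname{supp}z\subseteq Z\cup I,\ X_S^Tz=0\}.
\]
By Lemma~\ref{lem:basic}(ii), this space has dimension at most $|I|$. Put $q_i=\min\{1,a^2/r_i^2\}$ for $i\notin Z$. Lemma~\ref{lem:res} gives $\E\sum_{i\notin Z}q_i\le4fan$, so typically this sum is at most $Cm$. Since $\E e^{g_1^2/4}=\sqrt2$,
\[
\E_g\sum_{I\subseteq Z^c}e^{\|\Pi_Ig\|_2^2/4}\prod_{i\in I}q_i\le\prod_{i\notin Z}(1+\sqrt2\,q_i)\le e^{Cm}.
\]
Apply Markov's inequality, keep the term $I=J$, and use \eqref{eq:code}. Typically, then, $\|\Pi_Jg\|_2^2\le Cm$. Since $\Pi_Jv=v$, we have $\ip gv\le C\sqrt m\,\|v\|_2$. Comparison with \eqref{eq:corr} completes the proof.
\end{proof}

The Model B example has $\hat s=\lfloor n/2\rfloor$, so Theorem~\ref{thm:B} is sharp up to a constant for $C\le\ep\le n$. The next result treats sparse regression in Model A. It includes designs with random $\pm1$ entries.

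\begin{Corollary}\label{cor}
In Model A, let $X$ have i.i.d. entries with mean zero, variance one and sub-Gaussian norm at most $K$, and let $\E u_i^2\le K$. There are $c,C>0$, depending only on $K,\kappa,\tau$, with the following property. Suppose that
\[
\min_{j\in S}|\beta_j^0|\ge C,\qquad C\sqrt{n\log(2p)}\le\lambda\le cn/\sqrt s .
\]
Put $L=\sqrt{\log(en/s)}$. Then, for each $\ep\in[C,n]$, with probability at least $0.8$,
\[
c\,m_\ep/L\le R_1(\ep)\le C\,m_\ep,\qquad c\,\varrho_\ep\le R_2(\ep)\le CL\,\varrho_\ep .
\]
\end{Corollary}

\begin{proof}
Write $A=X_S$ and $\nu=\lambda\operatorname{sign}(\beta_S^0)$. The conditions on $\lambda$ make $s/n$ small. For a unit vector $b$, the bounded fourth moments give $\E\|Ab\|_1\ge2c_1n$. By symmetrization and contraction, the expected maximal deviation of $\|Ab\|_1$ from its mean, over all unit $b$, is $O(\sqrt{ns})$. So typically $\|Ab\|_1\ge c_1n\|b\|_2$ for all $b$. Also, typically $\|A^Tu\|_2\le C\sqrt{ns}$. By duality, the equation $A^Tw=\nu-A^Tu$ has a solution with
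\[
\|w\|_\infty\le\frac{\lambda\sqrt s+C\sqrt{ns}}{c_1n}\le\frac{\bar\tau}2 .
\]
This is condition (b).

Restrict \eqref{eq:P} to $S$, replace the penalty by $\ip\nu{\beta_S}$, and write $\beta_S=\beta_S^0+b$. Up to a constant, the objective becomes $\sum_i\rho_\tau((\xi-Ab)_i)+\ip w{Ab}$. It exceeds its value at zero by at least $\bar\tau\|Ab\|_1/2-2\|\xi\|_1$. Hence its minimizers typically have bounded $\|b\|_2$. They therefore have the signs of $\beta^0$, and all their coordinates have modulus at least one.

The dual solution of this restricted problem is independent of the columns outside $S$, and typically has norm $O(\sqrt n)$. The sub-Gaussian tail bound shows that it typically satisfies the remaining feature constraints. So the restricted solutions solve the full problems, and (a) holds.

Theorem~\ref{thm:L} now gives the lower bound on $R_2$. Theorem~\ref{thm:A} with $k=s$ gives the upper bound on $R_1$.

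To compare the two norms, we use the matrix deviation inequality \cite[Theorem 9.1.1]{Ver}. For a symmetric set $\mathcal T$ of unit vectors and a standard Gaussian vector $g$, it states that
\[
\E\sup_{v\in\mathcal T}\big|\|A^Tv\|_2-\sqrt s\big|\le CK^2\,\E\sup_{v\in\mathcal T}\ip gv .
\]
For the unit vectors with $\|v\|_1\le\sqrt l$, the last expectation is $O(\sqrt{l\log(en/l)})$. Take $l$ to be a small multiple of $s/L^2$. Then typically
\begin{equation}\label{eq:kashin}
\sqrt s\,\|v\|_2\le CL\|v\|_1+2\|A^Tv\|_2\qquad\text{for all }v .
\end{equation}
For $v\in\cF_\ep$, \eqref{eq:gap} and the sentence after it give $\|A^Tv\|_2\le\ep\le m_\ep$. Also $\|v\|_2^2\le\|v\|_1$, because $\|v\|_\infty\le1$. These two facts and \eqref{eq:kashin} give the upper bound on $R_2$. For the lower bound on $R_1$, take the vector of Theorem~\ref{thm:L}. Apply \eqref{eq:kashin} to it if $m_\ep\le s$, and apply $\|v\|_1\ge\|v\|_2^2$ otherwise.
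\end{proof}

\section{Conclusion}

After a small random tilt, and for independent responses with bounded densities, the duality gap locates the dual solution of $\ell_1$-norm quantile regression for every design. The square root familiar from smooth losses becomes a cube root, and this exponent is optimal. The same exponent governs the dual circumscribed sphere of the untilted estimator in Model B, when the number of active features lies between two fixed fractions of $n$.

The resulting screening rules are safe with prescribed probability only. Their constants have not been optimized, and we have not tested them numerically. Two questions remain open here: whether the failure probability decays exponentially in the radius, and whether the lower bound extends to gaps below the noise level.

\end{document}
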